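# Limits of List Decoding in Deterministic Compressed Sensing with an Arbitrary Orthonormal Sparsity Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

It is known that for $k\ge2$, no non-injective deterministic sampler can identify the $k$-sparse signals of every orthonormal basis. In this paper we determine how many candidates must remain. We consider real signals of length $n\ge 2k$ and $m<n$ real samples. The sampler may be nonlinear and discontinuous, but it must be continuously differentiable on some open set.

For $3\le k<m$ we find the smallest worst-case list size up to an absolute constant factor. It is $(1+o(1))\,n^2/(2(m-k))$ when $m-k\to\infty$ and $m=o(n)$. The case $k=2$ is exceptional: the list size has order $n-m$ for $m\geq2$, and it is exactly $2n-3$ for $m=2$. With $n-1$ samples it is exactly $2k-1$.

We also treat arbitrary quantizers of the unit ball, with fixed $k\ge2$, fixed distortion and a small fixed noise level. At every fixed positive rate below the rate needed without sparsity, the best list size has order $n$.

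## 1. Introduction

A vector in $\mathbb R^n$ is $k$-sparse in an orthonormal basis $\Psi$ if at most $k$ of its coefficients in $\Psi$ are nonzero. Compressed sensing recovers such vectors from $O(k\log(n/k))$ random linear samples [2, 3]. Random sampling is universal: for each fixed basis it succeeds with high probability, and only the decoder has to know the basis [4].

Amini and Marvasti [1] asked whether one deterministic sampler, possibly nonlinear, can serve all bases at once. Any two vectors are 2-sparse in a common orthonormal basis, so for $k\ge2$ they concluded that such a sampler must be injective on the whole space. For $k=1$ they gave a construction, which for real signals records the sign pattern and the $\ell_1$ norm. Their negative result says that a decoder sometimes faces two candidates. It leaves open whether a list of two, or of a length depending only on $k$, would suffice.

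Later work has studied neighboring questions. Lossless analog compression [5, 6] treats a given source distribution, and list decoding of sparse representations [7] treats linear samples with a given dictionary. The closest construction is due to Dvir and Lovett [8]. They give $k$ polynomials whose common zero set meets every $k$-dimensional affine subspace in at most $n^k$ points. Applied to each support separately, this bounds the number of $k$-sparse vectors in that set by $\binom nk n^k$, in every basis. For nonlinear samplers, we know of no earlier lower bound on the list size beyond the value 2 of [1].

In this paper we find the optimal list size for real signals with $k\le n/2$ and $m<n$. The minimum is over samplers that are continuously differentiable on some open set, a class that includes the discontinuous functions of [1].

| Parameters | Optimal list size |
|---|---|
| $m<k$ | infinite |
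| $m=k\geq2$ | at least $\binom{n-1}{k-1}$ |
| $m>k\ge3$ | order $n(n-m+k)/(m-k)$ |
| $m\geq k=2$ | order $n-m$; exactly $2n-3$ if $m=2$ |
| $m=n-1$ | exactly $2k-1$ |

Thus $k+1$ samples already give a list of quadratic size, whatever $k$ is, but 3-sparse signals force a list of order $n^2/m$ whenever $4\le m\le n/2$. The last row explains the special role of $k=1$ in [1]. In Section 6 we drop all smoothness assumptions and consider quantizers with noisy inputs.

## 2. Preliminaries

Throughout, $1\le k\le n/2$ and $1\le m<n$, and we put $d=n-m$. Let $\Sigma_k(\Psi)$ be the set of $k$-sparse vectors in the orthonormal basis $\Psi$. Vectors are *jointly $k$-sparse* if they lie in a common $\Sigma_k(\Psi)$. For a set $S$, define
$$\ell_k(S)=\sup_\Psi|S\cap\Sigma_k(\Psi)|.$$
The *classes* of a sampler $f:\mathbb R^n\to\mathbb R^m$ are the sets $f^{-1}(y)$. A decoder that knows $\Psi$ and never omits the true signal needs, in the worst case, a list of size
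$$L_k(f)=\sup_y\ell_k(f^{-1}(y)).$$

Linear samplers have $L_k(f)=\infty$, since their kernels contain a line. At the other extreme, as noted in [1], set-theoretic injections $\mathbb R^n\to\mathbb R$ have to be excluded. We call $f$ *regular* if it is $C^1$ on some nonempty open set. Nothing is assumed elsewhere, and every semialgebraic map is regular. We study
$$L(n,m,k)=\min\{L_k(f): f:\mathbb R^n\to\mathbb R^m\text{ regular}\}.$$

A finite label, such as a sign pattern, costs no extra sample. Indeed, an integer $\lambda$ and a real number $s$ can both be read from $2\lambda+s/(1+|s|)$.

By a *manifold* we mean a nonempty embedded $C^1$ submanifold without boundary. We use two facts repeatedly.

**(F1)** Let $g:X\to Y$ be a $C^1$ map of manifolds. If $\dim X\geq\dim Y$, some fiber contains a manifold of dimension $\dim X-\dim Y$. If all fibers are finite, $g$ embeds some nonempty open subset of $X$. Both statements follow from the constant rank theorem, applied where the rank is maximal.

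**(F2)** For unit vectors $z$ and $a\ne\pm z$, put
$$u(z,a)=\frac{a-\langle a,z\rangle z}{\|a-\langle a,z\rangle z\|}.$$
Let $Z$ be a manifold of positive dimension in the unit sphere, and let $z\in Z$. The numerator equals $a-z+\frac12\|a-z\|^2z$. Hence, for $a\in Z\setminus\{z\}$ close to $z$, the vector $u(z,a)$ is not orthogonal to the tangent space $T_zZ$.

Whenever $u\perp z$ and $u\not\perp T_zZ$, the hyperplane $u^\perp$ is transversal at $z$ to every manifold containing $Z$. Near $z$, it cuts each such manifold in a manifold of dimension one less.

**Lemma 1.** *Let $f$ be regular with $L_k(f)<\infty$. Then $m\ge k$. Moreover, for each $1\le j\le k$, the unit sphere of $\mathbb R^{n-k+j}$ contains a $d$-dimensional manifold $Z$ with $\ell_j(Z)\le L_k(f)$.*

*Proof.* By (F1), some class contains a $d$-dimensional manifold $F$. Fix $x\in F$. If $m<k$, take a $k$-dimensional subspace containing $x$ and the normal space of $F$ at $x$. It meets $F$ transversally at $x$, so the intersection contains a manifold of dimension $k-m>0$. This gives infinitely many jointly $k$-sparse members of one class, a contradiction.

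Now take a $(k-j)$-dimensional subspace $U$ of the normal space, and let $P$ be the orthogonal projection onto $U^\perp$. Since $P$ embeds a neighborhood of $x$ in $F$, the map $g(v)=Pv/\|Pv\|$ is defined on a nonempty open subset of $F$. Each fiber of $g$ lies in a subspace of dimension $k-j+1\le k$, so it is finite. By (F1), the image contains a $d$-dimensional manifold $Z$.

If points of $Z$ are $j$-sparse in an orthonormal basis of $U^\perp$, their preimages are $k$-sparse once we add an orthonormal basis of $U$. ∎

## 3. General Sampling for $k$-sparse Signals

**Theorem 1.** *Let $3\le k\le n/2$ and $k<m<n$. Then*
$$\frac{(n-m+1)(n-k+4)}{2(m-k+3)}\;\le\;L(n,m,k)\;\le\;\frac{n(n+1)}{2(m-k)}.\tag{1}$$
*Moreover, with $r=m-k$,*
$$\frac{n(n-r)}{48\,r}\;\le\;L(n,m,k)\;\le\;\frac{3n(n-r)}{r}.\tag{2}$$
*Both upper bounds are achieved by polynomial samplers.*

The two sides of (1) are asymptotically equal when $m-k\to\infty$ and $m=o(n)$.

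We begin with the lower bound. The equations that put many sparse vectors in one class may be dependent or have no real solution, so comparing the numbers of equations and unknowns is not enough. Instead we build the basis in two stages, using only (F1) and (F2).

The first stage produces directions $\psi_j$ and many points from which one can reach $Z$ in each of these directions. It is a smooth analog of the common-neighbor argument of Kővári, Sós and Turán [9].

**Lemma 2.** *Let $Z$ be a manifold of dimension $d$ and codimension $c\ge1$ in the unit sphere of $\mathbb R^{d+c+1}$. Suppose that $Z$ meets every great circle in a finite set. For every integer $0\le s\le d/c$, there are orthonormal vectors $\psi_1,\dots,\psi_s$ and manifolds*
$$Z\cap\{\psi_1,\dots,\psi_s\}^\perp\supseteq Z_0\supseteq Z_1\supseteq\dots\supseteq Z_s$$
*such that:*

1. *$\dim Z_j=d-s-j(c-1)$ for $0\le j\le s$;*
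2. *for $j\ge1$ and every $z\in Z_j$, there are $\alpha,\beta>0$ with $\alpha z+\beta\psi_j\in Z$.*

*Proof.* For $s=0$ take $Z_0=Z$. Suppose the statement holds for $s$, with $s+1\le d/c$, and put $W=\{\psi_1,\dots,\psi_s\}^\perp$. Then $\dim Z_s=d-sc\ge1$. Consider
$$X=\{(z,a)\in Z_s\times Z_0:\ 0<\langle z,a\rangle<1,\ \ u(z,a)\not\perp T_zZ_s\}.$$
This set is open in $Z_s\times Z_0$. It is nonempty by (F2), because $Z_s\subseteq Z_0$. Its dimension is $(d-sc)+(d-s)$.

The map $u$ sends $X$ into the unit sphere of $W$, which has dimension $d+c-s$. By (F1), $u$ is constant on a manifold $Y\subseteq X$ of dimension $d-(s+1)c$. Let $\psi_{s+1}\in W$ be its value there.

For $(z,a)\in Y$ we have $a=\alpha z+\beta\psi_{s+1}$ with $\alpha,\beta>0$. Thus $a$ lies on a great circle determined by $z$, and the projection $(z,a)\mapsto z$ has finite fibers on $Y$. By (F1), its image contains a manifold
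$$Z_{s+1}\subseteq Z_s\cap\psi_{s+1}^\perp,\qquad \dim Z_{s+1}=d-(s+1)c.$$
This manifold has property 2.

Choose $z\in Z_{s+1}$ and a small open ball $B$ around it. Replace every $Z_j$ by $Z_j\cap\psi_{s+1}^\perp\cap B$. The definition of $X$ gives $\psi_{s+1}\not\perp T_zZ_s$. By (F2), the dimensions of $Z_0,\dots,Z_s$ drop by exactly one, while that of $Z_{s+1}$ is unchanged. This is the statement for $s+1$. ∎

The second stage replaces one point of these manifolds by many, at the price of one more nonzero coefficient.

**Lemma 3.** *Let $Z_0\supseteq\dots\supseteq Z_s$ be manifolds of dimensions $d_0,\dots,d_s$ in the unit sphere of a subspace $W$, and let $z_0\in Z_s$. There are orthonormal vectors $\phi_1,\dots,\phi_{d_0}\in W\cap z_0^\perp$ and points*
$$z_i=\alpha_iz_0+\beta_i\phi_i,\qquad\alpha_i,\beta_i>0,$$
*such that $z_i\in Z_j$ whenever $1\le i\le d_j$.*

*Proof.* We use induction on $d_0$, the case $d_0=0$ being trivial. Discard the manifolds of dimension zero. Choose $z_1\ne z_0$ close to $z_0$ in the last remaining manifold, and put $\phi_1=u(z_0,z_1)$. By (F2), intersecting the remaining manifolds with $\phi_1^\perp$ and a small ball around $z_0$ lowers every dimension by one. The induction hypothesis in $W\cap\phi_1^\perp$ supplies $z_2,\dots,z_{d_0}$. ∎

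*Proof of the lower bounds in Theorem 1.* Let $f$ be regular with $L_k(f)<\infty$. Lemma 1 with $j=3$ gives a manifold $Z$ of dimension $d$ and codimension $c=m-k+2$ in a unit sphere, with $\ell_3(Z)\le L_k(f)$. In particular, $Z$ meets every great circle in a finite set.

Put $\rho=c+1$ and $s=\lfloor d/\rho\rfloor$. Apply Lemma 2, and then Lemma 3 with $W=\{\psi_1,\dots,\psi_s\}^\perp$. Extend the vectors $z_0,\phi_i,\psi_j$ to an orthonormal basis.

The set $Z$ contains $z_0,\dots,z_{d_0}$. For each $1\le j\le s$ and $0\le i\le d_j$, it also contains a point $\alpha z_i+\beta\psi_j$ with $\alpha,\beta>0$. The supports of these points are
$$\{z_0\},\qquad\{z_0,\phi_i\},\qquad\{z_0,\psi_j\},\qquad\{z_0,\phi_i,\psi_j\}.$$
So the points are distinct and 3-sparse. Writing $d+1=s\rho+t$ with $1\le t\le\rho$, their number is
$$\sum_{j=0}^s\bigl(d+1-s-j(c-1)\bigr)=(s+1)\Bigl(d+1-\frac{s\rho}2\Bigr)=\frac{(d+1)(d+1+\rho)+t(\rho-t)}{2\rho}.$$
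Since $\rho=m-k+3$ and $d+1+\rho=n-k+4$, this proves the lower bound in (1).

That bound is at least $nd/(16r)$. If $d\ge k/2$, then $n-r=d+k\le3d$, and the lower bound in (2) follows. If $d<k/2$, then $r>n/4$ and $n(n-r)/r<6k$. In this case it suffices to note that $L_k(f)\ge k$, because some class is infinite and any $k$ vectors are jointly $k$-sparse. ∎

For the upper bounds we use a dimension count of the kind familiar from phase retrieval [10]. We need two standard facts about semialgebraic maps [11]. They do not increase dimension, and the dimension of the domain is at most that of the image plus the largest dimension of a fiber.

*Proof of the upper bounds in Theorem 1.* We show, for every $k\geq1$ and every integer $p$ with $d+k<p\le n$, that a polynomial sampler gives
$$L(n,m,k)\le\frac{p(p+1)}{2(p-d-k)}.\tag{3}$$
Put $q=p-d$, and let $N$ be the least integer exceeding the right side of (3). Write $x=(v,w)\in\mathbb R^p\times\mathbb R^{n-p}$. We use the $m$ samples
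$$f(v,w)=(g(v),w),$$
where $g$ belongs to the space $\mathcal G$ of polynomial maps $\mathbb R^p\to\mathbb R^q$ of degree less than $N$.

Let $T$ be the semialgebraic set of tuples $(v_1,\dots,v_N)$ of distinct vectors such that, for some $w$, the vectors $(v_i,w)$ are jointly $k$-sparse. If $\xi_i$ are their sparse coefficient vectors, then
$$\langle v_i,v_j\rangle=\langle \xi_i,\xi_j\rangle-\|w\|^2.$$
The Gram matrices of tuples in $T$ therefore form a set of dimension at most $kN+1$. A Gram matrix determines its tuple up to an orthogonal transformation of $\mathbb R^p$, so
$$\dim T\le kN+1+\binom p2.$$

Polynomials of degree less than $N$ interpolate arbitrary values at $N$ distinct points. For each tuple in $T$, the equations $g(v_1)=\dots=g(v_N)$ thus define a subspace of codimension $q(N-1)$ in $\mathcal G$. Since $q+1\le p$,
$$q(N-1)-\dim T\ \ge\ N(q-k)-\binom{p+1}2\ >\ 0.$$
Hence the maps $g$ that are constant on some tuple of $T$ form a set of dimension less than $\dim\mathcal G$. Every other $g$ gives $L_k(f)<N$, which proves (3).

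Taking $p=n$ gives the upper bound in (1). If $2(n-r)>n$, that bound is at most $n(n-r)/r$. Otherwise take $p=2(n-r)=2(d+k)$, which gives
$$L(n,m,k)\le2(d+k)+1\qquad\text{when }2(d+k)\le n.\tag{4}$$
In both cases the upper bound in (2) follows. ∎

The condition $m>k$ matters: with one sample fewer, the exponent of $n$ grows with $k$.

**Proposition 1.** *For $2\le k\le n/2$, we have $L(n,k,k)\ge\binom{n-1}{k-1}$.*

*Proof.* Take $Z$ from Lemma 1 with $j=k$, and fix $z\in Z$. Complete $z$ to a generic orthonormal basis, so that any $k-1$ of the other basis vectors span a complement of $T_zZ$ in $z^\perp$. Each of the $\binom{n-1}{k-1}$ coordinate $k$-subspaces containing $z$ meets $Z$ transversally at $z$. It therefore still meets $Z$ after any sufficiently small rotation of the basis.

Almost every rotation moves all coordinate $(k-1)$-subspaces off $Z$, since their unit spheres have dimension $k-2$ and $(k-2)+\dim Z<n-1$. For such a rotation, the intersection points are distinct. ∎

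**Complex signals.** For regular samplers $\mathbb C^n\to\mathbb C^m$ with $k\ge3$ and $2k\le m\le n/4$, the optimal list size also has order $n^2/m$. For the lower bound, restrict the sampler to a unitary image of $\mathbb R^n$ that meets the open set where it is $C^1$, and apply (1) with $2m$ real samples.

For the upper bound, repeat the dimension count with polynomials in the real and imaginary parts. Jointly sparse $N$-tuples have real dimension at most $n^2+2kN$, and equal samples impose $2m(N-1)$ conditions. The resulting list size is at most $(n^2+2m)/(2(m-k))$.

## 4. Sampling for 2-sparse Signals

The quadratic lower bound used three nonzero coefficients. With only two, a sampler with curved classes does much better.

**Theorem 2.** *Let $n\ge4$. Then $L(n,2,2)=2n-3$. For $2\le m<n$,*
$$n-m+1\le L(n,m,2)\le\min\{2n-3,\ 4(n-m+1)\}.$$

*Proof.* **Upper bounds.** Put $\delta=1/(10\sqrt n)$. Partition the unit sphere into finitely many semialgebraic cells of diameter at most $\delta$. For each cell, choose a unit vector $g$ such that $\frac12\le\langle g,x\rangle\le\frac34$ throughout the cell. The label of $x\neq0$ is the cell of $x/\|x\|$, and the two samples are
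$$\|x\|\qquad\text{and}\qquad\langle g,x\rangle.$$
The zero vector has its own label.

Fix a basis and a nonzero class, scaled to have norm one. A 2-sparse member has a coefficient of modulus at least $1/\sqrt2$, say at $\psi_1$. Then every member has a nonzero coefficient at $\psi_1$. So all 2-sparse members lie in the $n-1$ planes $V_j=\operatorname{span}(\psi_1,\psi_j)$, $j\geq2$. Within each plane the class lies in the intersection of a line and a circle, so it has at most two points there.

Suppose that every $V_j$ contains two members $x_j\ne x_j'$. For each $j\ge2$, some member is orthogonal to $\psi_j$, so all members satisfy $|\langle x,\psi_j\rangle|\le\delta$. The projection of $g$ onto $V_j$ is orthogonal to $x_j-x_j'$, and hence parallel to $x_j+x_j'$. As $\|x_j+x_j'\|\ge1$, we get $|\langle g,\psi_j\rangle|\le2\delta$ for all $j\geq2$. Consequently
$$|\langle g,x_2\rangle|\ge\sqrt{1-4n\delta^2}\,\sqrt{1-\delta^2}-2\delta^2>\tfrac34,$$
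a contradiction. Thus $L(n,m,2)\le2n-3$ for all $m\ge2$.

If $n\le2d+3$, this bound is less than $4(d+1)$. Otherwise (4) gives $L(n,m,2)\le2d+5\le4(d+1)$.

**Lower bounds.** Take $Z$ from Lemma 1 with $j=2$. Lemma 3 with $s=0$ gives $d+1$ jointly 2-sparse points of $Z$, which is the general lower bound.

Now let $m=2$. Then $Z$ is a hypersurface of the unit sphere that meets every great circle in a finite set. For $s=0,\dots,n-2$, we construct $z\in Z$ and orthonormal vectors $\psi_1,\dots,\psi_s\perp z$ with two properties:

1. The subspace $W=\{\psi_1,\dots,\psi_s\}^\perp$ is transversal to $Z$ at $z$.
2. For each $i\le s$, the great circle through $z$ and $\psi_i$ meets $Z$ transversally, within the sphere, both at $z$ and at a point $\alpha z+\beta\psi_i$ with $\alpha,\beta>0$.

The case $s=0$ is trivial. Suppose the properties hold for some $s<n-2$. They persist as $z$ ranges over a small neighborhood $Z'$ in $Z\cap W$, which is a manifold of dimension $n-2-s\ge1$.

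Put $H_z=\mathbb Rz+T_zZ$. The great circle through $z$ and $a$ is transversal to $Z$ at $z$ exactly when $a\notin H_z$. By property 1, the unit sphere of $H_z\cap W$ has the same dimension as $Z'$. It contains no nonempty open subset of $Z'$, since such a subset would contain an arc of a great circle.

Each of the conditions $a\notin H_z$ and $z\notin H_a$ therefore holds on a dense open subset of $Z'\times Z'$. By (F2), we can choose $(z,a)$ satisfying both, with $0<\langle z,a\rangle<1$ and $u(z,a)\not\perp T_zZ'$. Setting $\psi_{s+1}=u(z,a)$ completes the step.

When $s=n-2$, the subspace $W$ is a plane. Move $z$ along its unit circle to a nearby point $z'\notin Z$. By transversality, the great circle through $z'$ and $\psi_i$ still meets $Z$ in two points, neither of which is $\pm z'$. The unit circle of $W$ contains the further point $z\in Z$. These $n-1$ circles meet only at $\pm z'$. We have found $2(n-2)+1$ distinct points of $Z$, all 2-sparse in an orthonormal basis containing $z',\psi_1,\dots,\psi_{n-2}$. ∎

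## 5. Sampling with $n-1$ Functions

We next find the shortest list that is compatible with any compression at all. The upper bound uses a Wronskian argument, similar in spirit to those used for subspace designs [12].

**Theorem 3.** *For $1\le k\le n/2$, we have $L(n,n-1,k)=2k-1$.*

*Proof.* **Lower bound.** A regular sampler has an infinite class, so it suffices to show that any $q=2k-1$ vectors are jointly $k$-sparse. Place them in a $q$-dimensional subspace, and choose an orthonormal basis $\psi_1,\dots,\psi_q$ of it one vector at a time. Besides being orthogonal to its predecessors, $\psi_j$ can be made orthogonal to any $q-j$ of the given vectors.

Assign these vectors in consecutive blocks, running cyclically through the list. There are $q(q-1)/2=q(k-1)$ assignments, and no block repeats a vector. Each vector thus has at least $k-1$ zeros among its $q$ coefficients.

**Upper bound.** Put $\kappa=n^{-n/2}/n!$, and choose $\delta>0$ with $e^\delta-1<\kappa$. Let $A$ be the shift
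$$A(x_1,\dots,x_n)=(0,x_1,\dots,x_{n-1}).$$
The zero vector again has its own label. The label of $x\ne0$ records the first coordinate of largest modulus, which we swap into position one. It also records $\lfloor\tau/\delta\rfloor$, where $\tau=x_2/x_1\in[-1,1]$. The second coordinate of $e^{-\tau A}x$ is zero, and the other $n-1$ coordinates are the samples.

The class of $x$ lies on the arc $\{e^{tA}x:|t|<\delta\}$. Scale so that $\|x\|=1$, and fix an orthonormal basis. The matrix $[x,Ax,\dots,A^{n-1}x]$ is triangular, so
$$\bigl|\det[\langle\psi_i,A^{j-1}x\rangle]_{i,j}\bigr|=|x_1|^n\ge n^{-n/2}.$$
Some term in the expansion of this determinant has modulus at least $\kappa$, and every entry has modulus at most one. We can therefore order the basis so that $|\langle\psi_j,A^{j-1}x\rangle|\ge\kappa$ for all $j$.

Since $\|e^{tA}-I\|<\kappa$ for $|t|<\delta$, the $(j-1)$-st derivative of $t\mapsto\langle\psi_j,e^{tA}x\rangle$ has no zero on $(-\delta,\delta)$. By Rolle's theorem, the function has at most $j-1$ zeros there. Any $2k$ distinct members of the class thus have, in total, at least
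$$\sum_{j=1}^{2k}(2k-j+1)=2k^2+k$$
nonzero coefficients. They cannot all be $k$-sparse. ∎

## 6. Quantized Sampling

Quantization is the reason given in [1] for excluding injective samplers. We now impose it directly and assume no regularity.

A *quantizer of rate $R$* is any function on the unit ball $\mathcal B\subset\mathbb R^n$ with at most $2^{Rn}$ values. Its *list size at noise $\eta$ and distortion $\Delta$* is the least $N$ with the following property. For every class and every orthonormal basis $\Psi$, the members of the class within distance $\eta$ of $\Sigma_k(\Psi)$ can be covered by $N$ balls of radius $\Delta$.

If $R>\log_2(1/\Delta)$, a covering of the ball [13] gives list size one for large $n$, with no use of sparsity. Below this rate the list size jumps to order $n$.

**Theorem 4.** *Fix $k\ge2$, $0<\Delta<1$ and $0<R<\log_2(1/\Delta)$. For every sufficiently small fixed $\eta>0$, the least list size of a quantizer of rate $R$ is $\Theta(n)$ as $n\to\infty$.*

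*Proof.* **Lower bound.** Fix $\rho$ with $\Delta<\rho<2^{-R}$, define $\theta>0$ by $e^{-\theta}=2^R\rho$, and assume $\eta<(\rho-\Delta)/2$. The closure of some class $S$ has volume at least $2^{-Rn}\operatorname{vol}\mathcal B$. The uniform probability measure $\mu$ on this closure gives mass at most $e^{-\theta n}$ to each ball of radius $\rho$.

Let $p\in\mathbb R^n$ maximize
$$h(p)=\int e^{-\theta n\|y-p\|^2/2}\,d\mu(y),$$
and let $\nu$ be the probability measure $h(p)^{-1}e^{-\theta n\|y-p\|^2/2}\,d\mu(y)$. Since $h(p)\ge h(0)\ge e^{-\theta n/2}$, we have $\nu(\|y-p\|\le\rho)\le e^{-\theta n/2}$. The second derivative test at the maximum gives
$$\int\langle y-p,v\rangle^2\,d\nu(y)\le\frac1{\theta n}\qquad\text{for every unit vector }v.$$

Put $q=\lfloor\theta\eta^2n/2\rfloor$. Let $V$ be any subspace of dimension at most $q$, with orthogonal projection $P_V$. Markov's inequality gives $\nu(\|P_V(y-p)\|\ge\eta)\le\frac12$. For large $n$, there is therefore a point $y$ in the closure of $S$ with
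$$\|y-p\|>\rho,\qquad\|P_V(y-p)\|<\eta.$$
These conditions are open, so we may take $y\in S$.

Choose $y_1,\dots,y_q$ successively in this way, using
$$V_i=\operatorname{span}(p,w_1,\dots,w_{i-1}),\qquad w_i=(I-P_{V_i})(y_i-p).$$
The vectors $p,w_1,\dots,w_q$ are mutually orthogonal, and $\|w_i\|>\rho-\eta$. The vectors $p+w_i$ are jointly 2-sparse, and $y_i$ is within $\eta$ of $p+w_i$.

If $t$ of the $y_i$ lie in a ball of radius $\Delta$, the corresponding $w_i$ lie in a ball of radius $\Delta+\eta$. Computing their mean squared distance from their average gives
$$(1-1/t)(\rho-\eta)^2\le(\Delta+\eta)^2.$$
So $t$ is bounded independently of $n$, and $\Omega(n)$ balls are needed.

**Upper bound.** We combine the standard devices of shifted grids and random binning. Choose an integer $b$ with $(e(b+1))^{2/b}\le2^{R/8}$, and assume $6(2b+1)\eta/\Delta\le1/b$. Put $\sigma=\Delta/\sqrt n$. For $0\le j<b$, take the grid of half-open cubes with walls at $\sigma(\mathbb Z+j/b)$ in every coordinate.

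A coordinate of $x$ is at distance less than $\sigma/(2b)$ from a wall in at most one grid. So we can assign to $x$ a grid in which at most $n/b$ of its coordinates are this close to a wall. Let $Q(x)$ be the cube of that grid containing $x$.

Suppose $x$ and $x'$ are assigned the same grid and $\|x-x'\|\le6\eta$. The integer indices of their cubes differ by a vector $v$ with
$$\|v\|_1\le n/b+(2b+1)\|x-x'\|_1/\sigma\le2n/b.$$
There are at most $\binom{2n+\lfloor2n/b\rfloor}{2n}\le2^{Rn/8}$ such integer vectors.

Take an $\eta$-net of the orthogonal group in operator norm, with at most $(3/\eta)^{n^2}$ elements. If $x\in\mathcal B$ is within $\eta$ of $\Sigma_k(\Psi)$, it is within $2\eta$ of $\Sigma_k(\Psi')\cap\mathcal B$, where $\Psi'$ is a net point nearest to $\Psi$. This neighborhood is covered by $(3n/\eta)^k$ balls of radius $3\eta$. For large $n$, its points therefore use at most $2^{Rn/4}$ cubes $Q(x)$ of each grid.

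Color all cubes independently and uniformly with $M=\lceil2^{Rn/2}\rceil$ colors. The quantizer outputs the grid of $x$ and the color of $Q(x)$, so it has at most $bM\le2^{Rn}$ values. The probability that, for some net point and some grid, $N$ of the relevant cubes share a color is at most
$$b\,(3/\eta)^{n^2}\,M\,2^{-RnN/4}.$$
This is less than one for $N=\lceil Cn\rceil$ with a suitable constant $C$. Fix a coloring for which the event does not occur. Every cube has diameter $\Delta$, so the list size is less than $N$. ∎

## 7. Conclusions

We have measured the ambiguity that a deterministic sampler must leave when only the decoder knows the sparsity basis. For regular samplers of real signals with fixed $m>k$, there are three regimes as $n$ grows. The optimal list has one element for $k=1$, by [1]. It has order $n$ for $k=2$, and order $n^2$ for every $k\ge3$. For arbitrary quantizers with noisy inputs and fixed $k\geq2$, a list of order $n$ is needed at every fixed rate below the one that suffices without sparsity.

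Three questions remain open. We have not found the leading constant for $k\geq3$ with $m-k$ fixed, or for $k=2$ with fixed $m>2$. The lower bounds of Sections 3 and 4 do not cover samplers that are continuous but $C^1$ on no open set. Finally, we give no efficient decoder for the polynomial samplers of Theorem 1.
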